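# Almost No Extendable PDAG Has a V-Structure: Counting Partially Directed Graphical Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially directed acyclic graph (PDAG) describes a causal model only if it is extendable, that is, if its undirected edges can be oriented without creating a directed cycle or a new v-structure. We determine the asymptotic number and the typical structure of these graphs. On $n$ labeled vertices there are $2^{(0.5788\ldots+o(1))n^2}$ of them, compared with $2^{(1/2+o(1))n^2}$ DAGs. All but an exponentially small fraction consist of a clique and an independent set and contain no v-structure. If every edge has weight $\lambda$, the picture changes abruptly at $\lambda^*\approx0.668$: below this value, a random extendable PDAG has a bounded expected number of undirected edges. At the same point, the run time of the Dor-Tarsi algorithm jumps from quadratic to at least cubic. In contrast, the number of maximally oriented PDAGs is asymptotically a constant times the number of DAGs.

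## 1. Introduction

Directed acyclic graphs (DAGs) are the standard way to write down causal relations between random variables. Data and background knowledge rarely settle the direction of every edge, so one works with *partially directed acyclic graphs* (PDAGs). A PDAG stands for the set of its *consistent extensions* and is *extendable* if this set is nonempty. Two basic tasks are to find one extension and to compute the *maximal orientation*, or MPDAG, which directs every edge on which all extensions agree.

Luttermann et al. (2023) compare algorithms for both tasks on random extendable PDAGs. They generate these by drawing a DAG and forgetting some of its directions, which builds in the expectation that an extendable PDAG resembles a DAG. In this paper, we ask whether it does. *How many extendable PDAGs and MPDAGs are there, and what do they typically look like?*

The expectation turns out to be right for MPDAGs and wrong for extendable PDAGs. To see why, take a clique on $a$ vertices and choose an acyclic set of its edges to be directed. Join each of the other $n-a$ vertices to each clique vertex in one of three ways: by no edge, by an undirected edge, or by an arc leaving the clique. The result is always extendable and has no v-structure. This gives about $2^{a^2/2}3^{a(n-a)}$ graphs, which for $a\approx0.73n$ is far more than the number of DAGs. We show that almost every extendable PDAG arises in this way.

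**Previous Work.** Dor and Tarsi (1992) gave an $O(n^4)$ extension algorithm. Wienöbst et al. (2021) reached $O(n^3)$, and Luttermann et al. (2023) gave two practical variants of Dor-Tarsi, one of which matches this bound. MPDAGs go back to Meek (1995). We know of no asymptotic enumeration of extendable PDAGs or of MPDAGs.

DAGs were counted by Robinson (1973) and Stanley (1973), and with edge weights by Bender et al. (1986). Computations of Gillispie and Perlman (2002) suggested that the ratio of Markov equivalence classes to DAGs tends to a positive constant, and Schmid and Sly (2022) proved this. For sparse random DAGs, the classes are instead large (Jahn et al., 2025). The extendable PDAGs without arcs are the chordal graphs, and almost all of these are split graphs (Bender et al., 1985). That theorem is the closest precedent for ours, but there the split graphs do not have to compete with DAGs.

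We use several established techniques. Reducing the count of a hereditary class to a weighted extremal problem is standard; see Kühn et al. (2017) for digraphs and Falgas-Ravry et al. (2019) for edge colorings. The step from approximate to exact structure by vertex removal follows Kleitman and Rothschild (1975), and our convolution formula is modeled on Robinson's count of DAGs.

**Our contributions.** We give each edge a fixed weight $\lambda>0$, so that $\lambda=1$ is the uniform distribution. For every $\lambda$ other than a threshold $\lambda^*\approx0.668$, we determine the total weight of the extendable PDAGs up to a factor $1+o(1)$ and describe a random one (Theorems 1 to 3).

| | $\lambda<\lambda^*$ | $\lambda>\lambda^*$ |
|---|---|---|
| Shape | a DAG outside a bounded core | a clique and an independent set, no v-structure |
| Undirected edges | $O(1)$ in expectation | $\Theta(n^2)$ |
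| Total weight relative to DAGs | tends to a constant | $2^{\Theta(n^2)}$ |
| Run time of Dor-Tarsi | $O(n^2)$ in expectation | $\Omega(n^3)$ |

We then show that the ratio of MPDAGs to DAGs tends to a finite constant (Theorem 4). This carries the conclusion of Schmid and Sly over to models with arbitrary background knowledge on edge directions.

## 2. Preliminaries

Graphs have vertex set $V=\{1,\dots,n\}$. Two vertices are nonadjacent ($u\not\sim v$), or they are adjacent ($u\sim v$) through one undirected edge $u-v$ or one arc. If $u-v$, the vertices are *siblings*. If $u\to v$, then $v$ is a *child* of $u$. A PDAG is such a graph without a directed cycle. A *v-structure* is an induced subgraph $u\to v\leftarrow w$. Cliques and independent sets refer to adjacency only.

**Definition 1.** A *consistent extension* of a PDAG $G$ is a DAG that arises by orienting the undirected edges of $G$ and has the same v-structures as $G$. An extendable PDAG is an *MPDAG* if each of its undirected edges takes both directions among its consistent extensions.

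Passing to a topological ordering of an extension gives the following reformulation.

**Fact 1.** A PDAG is extendable if and only if it has a *valid order*, that is, a linear order of $V$ in which all arcs point forward and

$$u-v,\quad w\sim v,\quad u<v,\quad w<v,\quad u\ne w\qquad\Longrightarrow\qquad u\sim w.\tag{V}$$

In particular, the earlier siblings of a vertex form a clique. Valid orders restrict to valid orders of induced subgraphs.

A graph with $m$ edges has *weight* $\lambda^m$, and the weight of a family is the sum over its members. Let $Z_n$ be the weight of all extendable PDAGs on $V$, and let $\mathbf G_n$ be one of them drawn proportionally to its weight. Equivalently, each pair independently receives each of the three kinds of edge with probability $\lambda/(1+3\lambda)$, and we condition on extendability. Let $D_n=D_n(\lambda)$ be the weight of all DAGs on $V$.

**Fact 2 (Robinson, 1973; Stanley, 1973; Bender et al., 1986).** For every $\lambda>0$ there are $b,\rho>0$ such that $D_n\sim b\,n!\,(1+\lambda)^{\binom n2}\rho^{-n}$.

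Logarithms have base 2, and $n$ is large compared with all other parameters. The letter $c$ denotes positive constants that may change from line to line. Constants hidden in $O(\cdot)$ do not depend on the small parameters $\varepsilon,\eta,\gamma,\xi$ appearing inside it. We write $\delta(\varepsilon)$ for any quantity that tends to zero with $\varepsilon$.

**Fact 3.** Consider $N$ items, each with $O(1)$ possible states whose weights come from a fixed finite set of positive numbers. Give item $x$ a nonempty list of states of total weight $w_x$. The assignments that obey the lists with $O(\varepsilon N)$ exceptions have total weight at most $2^{\delta(\varepsilon)N}\prod_x w_x$.

Indeed, the exceptions can be chosen in $2^{O(\varepsilon\log(1/\varepsilon))N}$ ways, and each changes the product by a bounded factor.

## 3. Two Competing Families of Extendable PDAGs

In this section, we compare DAGs with the construction from the introduction. We then show that almost every extendable PDAG is close to the heavier of the two families.

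### 3.1 DAGs and Split PDAGs

**Definition 2.** A PDAG is *split* if $V$ can be partitioned into a clique $K$ and an independent set $I$ with no arc from $I$ to $K$.

A split PDAG has no v-structure. A topological ordering of the arcs in $K$, followed by $I$, is a valid order. The graph on $K$ is determined by its arcs, which form an arbitrary DAG. Hence the pairs $(G,K)$ have total weight

$$F_n=\sum_{a=0}^n f(n,a),\qquad f(n,a)=\binom na\,D_a(1)\,\lambda^{\binom a2}\,(1+2\lambda)^{a(n-a)}.$$

Put
$$d=\log(1+\lambda),\qquad s=\log(2\lambda),\qquad t=\log(1+2\lambda).$$
Let $\alpha=t/(2t-s)$ if $\lambda\ge1/2$, and $\alpha=1/2$ otherwise. Finally, let $\beta=\alpha t$ and $\mu=\max(\beta,d)$. Then $1/2\le\alpha<1$ and

$$\alpha s+(1-\alpha)t\le\beta,\qquad(1-\alpha)t\le\beta,\qquad s<\beta.\tag{1}$$

For $\lambda>1/2$ we have $\alpha>1/2$, the first inequality is an equality, and the second is strict. In that range, $2^{\binom a2}\le D_a(1)\le a!\,2^{\binom a2}$ gives

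$$\log f(n,a)=\tfrac12\beta n^2-\left(t-\tfrac s2\right)(a-\alpha n)^2+O(n\log n).\tag{2}$$

Since $\log D_n\sim dn^2/2$, we have to compare $\beta$ with $d$.

**Lemma 1.** There is a number $\lambda^*\in(1/2,1)$ such that $\beta<d$ for $\lambda<\lambda^*$ and $\beta>d$ for $\lambda>\lambda^*$.

*Proof.* For $\lambda\le1/2$ we have $\beta=t/2<d$. For $\lambda\ge1/2$, the sign of $\beta-d$ is that of $(t-d)^2-d(d-s)$. This is positive for $\lambda\ge1$, where $s\ge d$. On $[1/2,1]$, the positive quantity $t-d$ increases. The product $d(d-s)$ decreases there, because its derivative has the sign of
$$\ln\frac{1+\lambda}{2\lambda}-\frac{\ln(1+\lambda)}{\lambda}\le\ln\tfrac32-\ln2<0.$$
So the sign changes exactly once. ∎

Numerically, $\lambda^*\approx0.668$. From now on, $\lambda\neq\lambda^*$ is fixed.

### 3.2 Approximate Structure

Given an order of $V$ and a partition $(K,I)$, we call the following relations *permitted*. For $\lambda<\lambda^*$ we always take $K=V$.

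| | Inside $K$ | Between $K$ and $I$ | Inside $I$ |
|---|---|---|---|
| $\lambda<\lambda^*$ | no edge, forward arc | | |
| $\lambda>\lambda^*$ | undirected edge, forward arc | no edge, undirected edge, arc into $I$ | no edge |

A PDAG is *$\eta$-close* if it has a valid order and a partition for which all but $\eta n^2$ pairs are in a permitted relation. For $\lambda>\lambda^*$ we also require $\big||K|-\alpha n\big|\le\eta n$.

We use the regularity lemma for edge colorings. Two disjoint vertex sets are *$\xi$-regular* if passing to subsets of relative size at least $\xi$ changes the density of each color between them by at most $\xi$.

**Fact 4 (see Komlós and Simonovits, 1996).** For every $\xi\in(0,1/6)$ there is $M$ with the following property. Color the pairs of a large ordered $n$-set with three colors, and cut the order into $\lceil1/\xi\rceil$ almost equal intervals. Then there are disjoint clusters $V_1,\dots,V_k$ of equal size, with $1/\xi\le k\le M$, such that each lies in one interval, they cover all but $\xi n$ vertices, and all but $\xi k^2$ pairs of clusters are $\xi$-regular.

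Moreover, if three clusters are pairwise $\xi$-regular and we prescribe for each of the three pairs a color of density at least $2\xi$, then some triple of vertices, one from each cluster, has these colors.

**Lemma 2.** For every $\eta>0$, the extendable PDAGs that are not $\eta$-close have weight at most $2^{(\mu/2-c)n^2}$.

*Proof.* Choose $\gamma$ small in terms of $\eta$, and then $\xi$ small in terms of $\gamma$. Take an extendable PDAG with a valid order. Color its pairs $\mathsf N$ (no edge), $\mathsf U$ (undirected) or $\mathsf A$ (arc), with weights $1,\lambda,\lambda$. Apply Fact 4 and number the clusters in the order of their intervals.

A pair $ij$ of clusters is *good* if it is regular and lies in two different intervals. All but $O(\xi k^2)$ pairs are good. For a good pair, let $L_{ij}$ be the set of colors of density at least $2\xi$, and let $h_{ij}$ be the logarithm of their total weight. For the other pairs, put $h_{ij}=\min(0,\log\lambda)$. Let $h=\sum_{i<j}h_{ij}$.

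There are $2^{o(n^2)}$ choices for the order, the clusters, the good pairs and the lists. By Fact 3, the graphs belonging to one choice have weight at most $2^{(h/k^2+\delta(\xi))n^2}$. It therefore suffices to show that

$$h\ge\tfrac12(\mu-\gamma^2)k^2\tag{3}$$

implies that the graph is $\eta$-close.

*Step 1: three clusters.* Call a good pair *special* if its list contains both $\mathsf N$ and $\mathsf U$. Special pairs have $h_{ij}\le t$, and all others have $h_{ij}\le\nu:=\max(s,d)\le\mu$. Let $i<j$ be a special pair and $l$ a third cluster.

(a) If $il$ is special, then $jl$ is not good or has list $\{\mathsf N\}$. Hence $h_{jl}\le0$.

To see this, suppose that $L_{jl}$ contains an edge color. If $l<j$, combine it with $\mathsf U$ on $ij$ and $\mathsf N$ on $il$. If $l>j$, combine it with $\mathsf N$ on $ij$ and $\mathsf U$ on $il$. In both cases Fact 4 yields a triple violating (V).

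(b) If $jl$ is special and $l>j$, then $h_{il}\le0$. This is (a) for the special pair $j<l$.

(c) If $jl$ is special and $l<j$, then $il$ is not good or $\mathsf N\notin L_{il}$. Hence $h_{il}\le s$. Otherwise, $\mathsf N$ on $il$ and $\mathsf U$ on the other two pairs violate (V).

Together with (1), these observations give

$$\alpha h_{il}+(1-\alpha)h_{jl}\le\begin{cases}\beta&\text{if $il$ or $jl$ is special,}\\ \nu&\text{otherwise.}\end{cases}\tag{4}$$

*Step 2: degrees.* Within a set $W$ of clusters, let $\deg(i)=\sum_{l\in W\setminus\{i\}}h_{il}$. Every nonempty $W$ has a member of degree at most $\mu|W|+t$. This is clear if $W$ contains no special pair. Otherwise, summing (4) over $l$ gives

$$\alpha\deg(i)+(1-\alpha)\deg(j)\le\mu|W|+t.\tag{5}$$

Start with all clusters, and repeatedly delete one of degree below $\mu|W|-\gamma k$. Suppose this happened $\lceil\gamma k\rceil$ times. Deleting the remaining clusters by minimum degree would then give $h\le\mu k^2/2-\gamma^2k^2+O(k)$, contrary to (3). So we end with a set $W$ of at least $(1-\gamma)k$ clusters in which all degrees are at least $\mu|W|-\gamma k$. We now work inside $W$.

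The left side of (4) is at most $\mu$ and takes values in a finite set depending only on $\lambda$. By the degree bound, for every special pair it therefore equals $\mu$ for all but $O(\gamma k)$ clusters $l$.

*Step 3: the case $\lambda<\lambda^*$.* Here $\beta<\mu=d$, so by (4) every cluster lies in $O(\gamma k)$ special pairs. Since $s<d$, a pair that is not special attains $h_{ij}=d$ only with the list $\{\mathsf N,\mathsf A\}$. The degree bound forces this list on all but $O(\gamma k^2)$ pairs. Thus the graph has $O(\gamma n^2)$ undirected edges and is $\eta$-close.

*Step 4: the case $\lambda>\lambda^*$.* Here $\nu<\mu=\beta$, so every cluster lies in a special pair. For a special pair $i<j$, call $i$ a *tail* and $j$ a *head*. Since $(1-\alpha)t<\beta$, the left side of (4) equals $\beta$ only in two situations:

- case (a) with $(h_{il},h_{jl})=(t,0)$;
- case (c) with $(h_{il},h_{jl})=(s,t)$.

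Let $I_0$ and $K_0$ be the sets of clusters $l$ of the first and second kind. They cover all but $O(\gamma k)$ clusters, so $\deg(j)=t|K_0|\pm O(\gamma k)$. By (5) and the lower bound on both degrees, also $\deg(j)=\beta k\pm O(\gamma k)$. Hence
$$|K_0|=\alpha k\pm O(\gamma k),\qquad|I_0|=(1-\alpha)k\pm O(\gamma k).$$
So every head lies in $\alpha k\pm O(\gamma k)$ special pairs, and every tail in $(1-\alpha)k\pm O(\gamma k)$. As $\alpha>1/2$, no cluster is both.

Now fix one special pair $i<j$. Its set $K_0$ consists of tails. Since $i$ is not a head, $I_0$ consists of heads later than $i$. By (c), good pairs inside $K_0$ lack the color $\mathsf N$. By (a), good pairs inside $I_0$ have list $\{\mathsf N\}$. Each tail forms special pairs with, and hence precedes, all but $O(\gamma k)$ heads. Taking for $K$ the union of the clusters in $K_0$ therefore leaves only $O(\gamma n^2)$ pairs in a relation that is not permitted. The graph is $\eta$-close. ∎

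We also need the permitted relations to be spread out. For $\varepsilon>0$, put $r=\lceil\varepsilon n\rceil$.

**Definition 3.** A PDAG is *$\varepsilon$-typical* if it is $(\varepsilon^2/4)$-close by an order and a partition with the following additional property. Whenever $X\subseteq K$ and $Y$ are disjoint sets of size $r$, with $Y\subseteq K$ or $Y\subseteq I$, every permitted relation occurs between $X$ and $Y$.

**Lemma 3.** For every $\varepsilon>0$, the extendable PDAGs that are not $\varepsilon$-typical have weight at most $2^{(\mu/2-c)n^2}$.

*Proof.* Choose $\eta$ small in terms of $\varepsilon$. By Lemma 2, we only have to consider $\eta$-close graphs. There are $2^{o(n^2)}$ choices for the order, the partition, the sets $X,Y$ and the relation missing between them.

The product over all pairs of the total weight of the permitted relations is $2^{(\mu/2+O(\eta))n^2}$. For $\lambda>\lambda^*$, this uses $s\alpha^2+2t\alpha(1-\alpha)=\beta$. The missing relation reduces $r^2$ of the factors by a fixed ratio below one. By Fact 3, the weight in question is at most $2^{(\mu/2-\Omega(\varepsilon^2)+\delta(\eta))n^2}$. ∎

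### 3.3 Removing One or Two Vertices

To pass to the exact structure, we will show that any remaining defect restricts how one or two vertices can be attached to the rest of the graph.

Let $G$ be $\varepsilon$-typical, with an order and a partition as in Definition 3, and let $S$ be a set of one or two vertices. A *profile* gives each $x\notin S$ a nonempty list of ways to join $x$ to $S$. The list may depend only on whether $x$ belongs to $K$ and to each of at most two initial segments of $K$. The *cost* of the profile is the product of the weights of its lists. We say that $S$ *follows* the profile if the lists are obeyed with $O(r)$ exceptions.

**Lemma 4.** Let $j\in\{1,2\}$. The $\varepsilon$-typical graphs in which some set of size $j$ follows a profile of cost at most $2^{pn}$ have weight at most $2^{(p+\delta(\varepsilon))n}Z_{n-j}$.

*Proof.* Fix $S$ and the extendable graph $H=G-S$. By Fact 3, it suffices to show that only $2^{\delta(\varepsilon)n}$ profiles can occur for this $H$.

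For $\lambda>\lambda^*$, let $(K,I)$ and $(K',I')$ be two partitions that occur, restricted to $H$. Each pair in $K\cap I'$ is in a relation that is not permitted for one of them. Hence $K\cap I'$ contains at most $r^2/2$ pairs and so at most $r+1$ vertices. The same holds for $K'\cap I$. This leaves $2^{\delta(\varepsilon)n}$ possibilities for $K\setminus S$.

Now fix $K\setminus S$, and let $P,P'$ be initial segments of it of equal size in two orders that occur. An arc between $P\setminus P'$ and $P'\setminus P$ would point backward in one of the orders. By typicality, both sets have fewer than $r$ vertices. This leaves $2^{\delta(\varepsilon)n}$ possibilities for each segment. ∎

## 4. The Structure of a Random Extendable PDAG

### 4.1 Above the Threshold

**Theorem 1.** Let $\lambda>\lambda^*$. Then $Z_n=(1\pm2^{-\Omega(n)})F_n$. With probability $1-2^{-\Omega(n)}$, the graph $\mathbf G_n$ is split with a clique of size $\alpha n+O(n^{2/3})$, and in particular has no v-structure.

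*Proof.* Fix a small $\varepsilon$ and let $G$ be $\varepsilon$-typical. Cut its order just after the $r$-th vertex of $I$. Let $K^\circ$ be the part of $K$ before the cut and $I^\circ$ the part of $I$ after it. No arc leads from $K\setminus K^\circ$ to $I\setminus I^\circ$, so $|K\setminus K^\circ|<r$. Thus only $O(r)$ vertices lie outside $K^\circ\cup I^\circ$.

Every vertex $v$ has the following two properties.

(i) If $v$ has at least $r$ non-neighbors in $K^\circ$, then it has fewer than $r$ later neighbors in $I^\circ$. Otherwise there is an undirected edge between the two sets, and (V) fails at its endpoint in $I^\circ$.

(ii) If $v$ has at least $r$ earlier neighbors in $I^\circ$, then it comes after $K^\circ$ and has fewer than $r$ siblings in $K^\circ$. Otherwise there is a nonadjacent pair between the two sets, and (V) fails at $v$.

Moreover, $v$ has fewer than $r$ earlier siblings in $I$, since they form a clique and $I$ contains at most $r^2/4$ edges.

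We now sort the vertices into five cases. In the costs, we suppress factors $2^{O(\varepsilon n)}$. First, suppose that $v$ has at least $r$ earlier neighbors in $I^\circ$.

1. *It has at least $r$ non-neighbors in $K^\circ$.* By (i), (ii) and the preceding remark, $v$ has $O(r)$ siblings and children. It follows the profile "no edge or an arc into $v$", of cost $2^{dn}$.

2. *It has fewer than $r$ non-neighbors in $K^\circ$.* By (ii), all but $O(r)$ vertices of $K$ send an arc to $v$. Allowing all four relations on $I$ gives cost $\lambda^{\alpha n}(1+3\lambda)^{(1-\alpha)n}$. Its ratio to $2^{\beta n}=(2\lambda)^{\alpha n}(1+2\lambda)^{(1-\alpha)n}$ is at most $2^{-\alpha n}(3/2)^{(1-\alpha)n}$.

Next, suppose that $v$ has fewer than $r$ earlier neighbors in $I^\circ$.

3. *It has at least $r$ non-neighbors and at least $r$ later neighbors in $K^\circ$.* By (i), it has $O(r)$ neighbors in $I$. Let $P$ be the shortest initial segment of $K^\circ$ containing $r$ non-neighbors of $v$. Then $v$ has fewer than $r$ later neighbors in $K^\circ\setminus P$, as otherwise an undirected edge from one of the non-neighbors to one of them violates (V). So some later neighbor lies in $P$, and all of $K^\circ\setminus P$ comes after $v$. Hence $v$ follows the profile "undirected edge or forward arc on $P$, no edge elsewhere". Since $s>0$, the cost is at most $2^{\alpha sn}$.

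4. *It has fewer than $r$ non-neighbors in $K^\circ$.* We call $v$ *$K$-like*. It follows the profile "undirected edge or forward arc on $K$, anything but an arc into $v$ on $I$", of cost $2^{\beta n}$. All but $O(r)$ of its neighbors in $I$ are later than $v$.

5. *It has at least $r$ non-neighbors and fewer than $r$ later neighbors in $K^\circ$.* We call $v$ *$I$-like*. By (i), it follows the profile "anything but an arc out of $v$ on $K$, no edge on $I$", of cost $2^{\alpha tn}=2^{\beta n}$. All but $O(r)$ of its neighbors in $K$ are earlier than $v$.

In cases 1 to 3, the cost is at most $2^{(\beta-c)n}$, with $c$ independent of $\varepsilon$.

Suppose now that every vertex is $K$-like or $I$-like, but $G$ is not split. Then $G$ contains one of the following pairs. Each stated restriction holds with $O(r)$ exceptions.

- *Two nonadjacent $K$-like vertices $u,u'$.* By (V), no $x\in I$ is a sibling of both.
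- *Two adjacent $I$-like vertices $w<w'$.* By (V), no $x\in K$ has $x-w'$ and $x\not\sim w$.
- *An arc $w\to u$ with $w$ $I$-like and $u$ $K$-like.* By (V), no $x\in K$ before $u$ has $x-u$ and $x\not\sim w$. A vertex $x\in K$ after $u$ is later than $w$, so it is not adjacent to $w$.

In each situation, take the product of the two profiles and delete the excluded combinations. This reduces the weight of every list on $I$, or of every list on $K$, by a fixed ratio. The pair therefore follows a profile of cost at most $2^{(2\beta-c)n}$, again with $c$ independent of $\varepsilon$.

For small $\varepsilon$, Lemmas 3 and 4 now bound the weight of the extendable PDAGs that are not split by

$$2^{(\beta/2-c)n^2}+2^{(\beta-c)n}Z_{n-1}+2^{(2\beta-c)n}Z_{n-2}.\tag{6}$$

By (2), the terms with $|a-\alpha n|>n^{2/3}$ form a $2^{-\Omega(n^{4/3})}$ fraction of $F_n$. Since $f(n,a)\ge2^{ta}f(n-1,a)$, it follows that $F_n\ge2^{(\beta-o(1))n}F_{n-1}$. The split PDAGs have weight at most $F_n$, so the ratio $R_n=Z_n/F_n$ satisfies
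$$R_n\le1+2^{-cn}(1+R_{n-1}+R_{n-2}).$$
Thus $R_n$ is bounded, and (6) is $2^{-\Omega(n)}F_n$.

It remains to check that $F_n$ rarely counts a graph twice. Draw $(G,K)$ proportionally to its weight. Given $K$, the relations between $K$ and $I$ are independent. So with probability $1-2^{-\Omega(n)}$, every vertex of $K$ has two neighbors in $I$, and every vertex of $I$ has two non-neighbors in $K$. Then the partition is unique. In another partition, a vertex of $K$ on the independent side would force two vertices of $I$ into the clique, and the opposite move fails symmetrically. Hence the split PDAGs have weight $(1-2^{-\Omega(n)})F_n$, and the theorem follows. ∎

For $\lambda=1$, the number of extendable PDAGs is therefore

$$\bigl(1\pm2^{-\Omega(n)}\bigr)\sum_{a=0}^n\binom naD_a(1)\,3^{a(n-a)}=2^{\frac{\log^23}{4\log3-2}\,n^2+O(n\log n)},$$

and the clique holds a fraction $\log3/(2\log3-1)\approx0.7304$ of the vertices.

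The proof also gives a generator with exponentially small total variation error. Draw $a$ proportionally to $f(n,a)$ and choose a set $K$ of this size. Put a uniform DAG on $K$ and fill its missing pairs with undirected edges. Then draw the relations between $K$ and $I$ independently, with weights $1,\lambda,\lambda$.

### 4.2 Below the Threshold

The *core* of a PDAG is the subgraph induced by the vertices that have a directed path, possibly of length zero, to an endpoint of an undirected edge. A PDAG equal to its core is *reduced*. In a reduced PDAG, every vertex has a child or a sibling.

Every PDAG decomposes uniquely into a reduced PDAG, a DAG on the remaining vertices, and an arbitrary set of arcs from the former to the latter. Its consistent extensions correspond bijectively to those of its core. If $Q_k$ is the weight of the reduced extendable PDAGs on $k$ vertices, with $Q_0=1$, we obtain

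$$Z_n=\sum_{k=0}^n\binom nkQ_k\,(1+\lambda)^{k(n-k)}D_{n-k}.\tag{7}$$

Let $\zeta_n$, $\sigma_n$ and $b_n$ be $Z_n$, $Q_n$ and $D_n$ divided by $n!\,(1+\lambda)^{\binom n2}\rho^{-n}$. Then (7) reads $\zeta_n=\sum_k\sigma_kb_{n-k}$.

**Lemma 5.** Suppose that $\sigma_n=O(2^{-cn})\max_{j<n}\zeta_j$. Then $\kappa=\sum_k\sigma_k$ is finite and $Z_n/D_n\to\kappa$. The probability that the core has $k$ vertices tends to $\sigma_k/\kappa$, and it is $O(2^{-ck})$ uniformly in $n$.

*Proof.* By Fact 2, the positive numbers $b_n$ converge to $b>0$. With $T_n=\sum_{k\le n}\sigma_k$ we get $\zeta_j=O(T_j)$, and hence $T_n\le(1+O(2^{-cn}))T_{n-1}$. So $T_n$ and $\zeta_n$ are bounded, and $\sigma_n=O(2^{-cn})$. Dominated convergence gives $\zeta_n/b_n\to\kappa$. The core has $k$ vertices with probability $\sigma_kb_{n-k}/\zeta_n$, and $\zeta_n\ge b_n$, which gives the remaining claims. ∎

**Theorem 2.** Let $\lambda<\lambda^*$. Then $Z_n/D_n$ tends to a constant $\kappa(\lambda)\in(1,\infty)$. The size of the core of $\mathbf G_n$ converges in distribution and has an exponential tail, uniformly in $n$. In particular, $\mathbf G_n$ has $O(1)$ undirected edges in expectation and is a DAG with limiting probability $1/\kappa(\lambda)$.

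*Proof.* Let $G$ be reduced and $\varepsilon$-typical. By typicality, its cliques have fewer than $2r$ vertices, so every vertex has fewer than $2r$ earlier siblings.

The last vertex $v$ has no child and therefore has a sibling $u$. By (V), every other neighbor of $v$ is adjacent to $u$. With $O(r)$ exceptions, each vertex is nonadjacent to $v$ or sends an arc to $v$.

Let $P$ be the shortest initial segment containing $r$ non-neighbors of $u$, or $P=V$ if there is none. Then $u$ has fewer than $r$ later siblings outside $P$. Otherwise there is an arc from one of the non-neighbors to one of these siblings, violating (V). So, with $O(r)$ exceptions, $u$ is joined to each vertex of $P$ by an undirected edge or a forward arc, and to each other vertex by no edge or a forward arc.

Thus $\{u,v\}$ follows a profile whose lists have weight $2\lambda(1+\lambda)$ on $P$ and $1+\lambda(1+\lambda)$ outside $P$. Both are smaller than $(1+\lambda)^2=2^{2d}$, because $\lambda<1$. For small $\varepsilon$, Lemmas 3 and 4 give
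$$Q_n\le2^{(d/2-c)n^2}+2^{(2d-c)n}Z_{n-2}.$$
After normalization, this says $\sigma_n=O(2^{-cn})\max(1,\zeta_{n-2})$. Since $\zeta_0=1$, Lemma 5 applies. Finally, $\kappa>1$ because a single undirected edge is reduced. ∎

The transition is discontinuous. The function $\log Z_n/\binom n2$ is convex in $\log\lambda$ and tends to $\mu$, and its derivative is the expected edge density. This density therefore tends to $\lambda/(1+\lambda)$ below the threshold and to $\alpha^2+4\alpha(1-\alpha)\lambda/(1+2\lambda)$ above it. At $\lambda^*$, it jumps from about $0.40$ to about $0.64$.

### 4.3 Run Time of the Dor-Tarsi Algorithm

The Dor-Tarsi algorithm repeatedly removes a *potential-sink*, a vertex without children whose siblings are adjacent to all of its other neighbors. We consider the natural implementation. Each round scans the remaining vertices, rejects those with a child in constant time, and tests the pairs of a sibling and a neighbor for the others. Adjacency tests take constant time.

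Luttermann et al. (2023) propose to scan by increasing degree, and in addition to store the outcome of the tests. The following result covers all three versions.

**Theorem 3.** On input $\mathbf G_n$, the Dor-Tarsi algorithm takes expected time $O(n^2)$ if $\lambda<\lambda^*$. If $\lambda>\lambda^*$, then with probability $1-2^{-\Omega(n)}$ it performs $\Omega(n^3)$ adjacency tests, whatever the scanning order.

*Proof.* Let the core have $k$ vertices. A vertex outside the core has no sibling and needs no test. A core vertex without children has all of its neighbors in the core. So a round takes time $O(n+k^3)$, including sorting by degree and updating stored tests. By Theorem 2, $k^3$ has bounded expectation if $\lambda<\lambda^*$.

For $\lambda>\lambda^*$, we may use the generator of Section 4.1. Fix a small $\theta>0$. By Chernoff and union bounds, the following hold with probability $1-2^{-\Omega(n)}$:

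- $|I|\ge2\theta n$, and every vertex of $I$ has at least $2\theta n$ siblings;
- there is an arc between any $\theta n$ vertices of $K$ and any $\theta n$ vertices of $I$.

A vertex is removed only after its children. So, as long as half of $I$ remains, fewer than $\theta n$ vertices of $K$ have been removed. Each of the first $\lfloor|I|/2\rfloor$ vertices removed from $I$ thus still has $\theta n$ siblings, and all pairs of them must have been tested for that vertex. ∎

## 5. Application to Maximal Orientations

We now turn from the inputs of the maximal orientation task to its outputs, and set $\lambda=1$. In an MPDAG, the arcs inside a clique are transitive. This makes the split construction much less productive.

We use three classical results. There are $2^{j^2/4+o(j^2)}$ partial orders on $j$ labeled elements (Kleitman and Rothschild, 1970). A chordal graph that is not complete has two nonadjacent vertices whose neighborhoods are cliques (Dirac, 1961). A chordal graph on $k$ vertices has at most $k$ maximal cliques (Fulkerson and Gross, 1965).

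**Lemma 6.** The number $C_k$ of MPDAGs on $k$ vertices without a v-structure is at most $2^{(0.4705+o(1))k^2}$.

*Proof.* In a valid order of such a graph, the earlier neighbors of each vertex form a clique, so the underlying graph is chordal. Record one valid order. It fixes the direction of every arc.

Let $\Omega$ be a maximum clique and $j=|\Omega|$. By repeated use of Dirac's theorem, there is a second order that starts with $\Omega$ and in which the earlier neighbors of each vertex again form a clique. Record this order and $j$. So far there are $2^{o(k^2)}$ choices.

The arcs in $\Omega$ form a partial order. Add the other vertices in the second order. For each, choose a maximal clique of the current graph containing its neighbors there, and one of three relations to each of the at most $j$ members of that clique. This gives
$$\log C_k\le\max_j\left(\tfrac14j^2+j(k-j)\log3\right)+o(k^2)\le\frac{\log^23}{4\log3-1}\,k^2+o(k^2),$$
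and the coefficient is below $0.4705$. ∎

The *CPDAG* of a DAG keeps exactly the arcs shared by all DAGs with the same adjacencies and v-structures, and leaves the other edges undirected.

**Fact 5 (Andersson et al., 1997).** A CPDAG has no induced subgraph $u\to v-w$. It also has no cycle that contains an arc and whose arcs all point the same way around it.

**Theorem 4.** The number $M_n$ of MPDAGs on $n$ labeled vertices satisfies $M_n/D_n(1)\to\kappa_{\mathrm M}$ for a constant $\kappa_{\mathrm M}\in(1,\infty)$. The size of the core of a uniformly random MPDAG converges in distribution and has an exponential tail, uniformly in $n$.

*Proof.* A PDAG is an MPDAG if and only if its core is one. Hence (7) and Lemma 5 hold with $M_n$ in place of $Z_n$ and with $Q_n$ counting reduced MPDAGs. We verify the hypothesis of the lemma. Note that induced subgraphs of MPDAGs are MPDAGs, since consistent extensions restrict to consistent extensions.

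Let $G$ be a nonempty reduced MPDAG. Its consistent extensions share one CPDAG, and all arcs of this CPDAG are arcs of $G$. Consider the connected components formed by the undirected edges of the CPDAG. By Fact 5, the CPDAG has no arc inside a component, and some component $T$ has no outgoing arc. Again by Fact 5, $u\to v-w$ in the CPDAG implies $u\to w$. So each vertex outside $T$ sends arcs to all of $T$ or is adjacent to none of it.

The graph $G[T]$ has no v-structure, because the arcs of a v-structure belong to the CPDAG. Since $G$ is reduced, $|T|\ge2$. Therefore
$$Q_n\le\sum_{k=2}^n\binom nkC_k\,2^{n-k}M_{n-k},$$
which after normalization becomes
$$\sigma_n\le\sum_{k=2}^n\frac{C_k\,\rho^k}{k!\,2^{\binom k2}}\;2^{-(k-1)(n-k)}\,\zeta_{n-k}.$$
By Lemma 6, the fraction is $O(2^{-k})$. The next factor is at most $2^{-(n-k)}$. Hence $\sigma_n=O(n2^{-n})\max_{j<n}\zeta_j$, and Lemma 5 applies. As before, $\sigma_2>0$ gives $\kappa_{\mathrm M}>1$. ∎

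Together with the theorem of Schmid and Sly (2022), this shows that a positive limiting fraction of all MPDAGs are CPDAGs. Admitting arbitrary background knowledge on edge directions thus enlarges the space of models by only a constant factor.

Maximal orientation preserves v-structures. By Theorem 1 and Lemma 6, it therefore sends almost all extendable PDAGs into a fraction of at most $2^{-0.029n^2}$ of all MPDAGs.

## 6. Conclusions

We have counted the inputs and the outputs of the maximal orientation task. A uniformly random MPDAG is a DAG outside a bounded core, whereas a uniformly random extendable PDAG is split and has no v-structure. With edge weights, both behaviors occur for extendable PDAGs, and the threshold between them is visible in the run time of the Dor-Tarsi algorithm. Split PDAGs are easy to generate and would complement benchmarks derived from random DAGs.

Our results concern fixed $\lambda$, and hence dense graphs. At $\lambda=\lambda^*$ they give only the exponent $\log Z_n\sim\mu n^2/2$, by monotonicity in $\lambda$. The typical structure at the threshold remains open, as does the structure for a prescribed edge density between $0.40$ and $0.64$.
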